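# Approximate Compression for Minimizing Unsatisfied Constraints: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted Min-Unsat CSP, the task is to make at most $k$ Boolean variables true so that the violated constraints have minimum total weight. Kar, Saha and Sahu gave an efficient parameterized approximation scheme for every bounded arity. We determine when this scheme can be strengthened to polynomial-time preprocessing with output size polynomial in $k$. Our lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.

Every finite language $\Gamma$ of nonempty Boolean relations falls into one of three classes. If $\Gamma$ is 0-valid or mergeable, then for every fixed $j$ there is a $(1+(\log k)^{-j})$-approximate compression of size $k^{2^{O(j)}}$. Otherwise, if $\Gamma$ is Horn, factor $k+1$ is attainable in polynomial time, but no polynomial compression has factor $2^{(\log k)^{1-\delta}}$ for any fixed $\delta>0$. For every other language, no polynomial compression has a finite factor.

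The accuracy in the first class cannot be improved in general. For one mergeable language of arity four, the degree of the polynomial must be $2^{\Omega(j)}$. Thus this language has polynomial compressions for every inverse-polylogarithmic error, and none for error $(\log k)^{-\omega(1)}$.

For Horn languages, testing whether the optimum is zero takes polynomial time, so the lower bound must separate positive optimum values. We obtain it from a composition in which the unique solution of a hard search problem determines which input instance matters.

## 1 Introduction

An instance of Min-Unsat CSP consists of weighted Boolean constraints and a cardinality bound $k$. The objective is the weight left unsatisfied by an assignment with at most $k$ true variables. Clauses give Min-Unsat SAT, and positive clauses give the coverage problem Min-UnCoverage. For arity at most $d$, Kar, Saha and Sahu [6] obtain a $(1+\varepsilon)$-approximation in time $(dk/\varepsilon)^{O(k)}N^{O(1)}$, where $N$ is the input size.

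Each call of their branching algorithm tries only $O(dk/\varepsilon)$ variables, but different calls may try different ones. We ask whether polynomially many variables, found in polynomial time, can replace all these choices. More generally, can the instance be reduced to $k^{O(1)}$ bits so that a good solution of the reduced instance yields a good solution of the original? Such a reduction is a polynomial *approximate compression* [10].

**Our results.** We answer this question for every finite Boolean constraint language. The answer depends on three properties. A relation is *0-valid* if it accepts the all-zero tuple, and *Horn* if it is closed under coordinatewise conjunction. *Mergeability* is a closure property introduced by Kratsch and Wahlström [9] (Definition 2.3). It holds for positive clauses, negative clauses, implications, and their conjunctions. All impossibility statements below assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. They hold for unit weights if constraints may be repeated.

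**Mergeable languages.** For every fixed $j$, we give a $(1+(\log k)^{-j})$-approximate compression of size $k^{2^{O(j)}}$ (Theorem 3.6). The same theorem gives factor $1+\varepsilon$ with size $2^{O(1/\varepsilon)}k^{O(1)}$. The main step uses a linear program to find one small set of variables to which every good solution can be truncated.

**The limit on accuracy.** The exponential growth of the degree is necessary. For a mergeable language of arity four and every $j\ge5$, factor $1+(\log k)^{-j}$ cannot be attained with size $O(k^{2^{j-5}})$ (Theorem 6.2).

**Horn languages.** Suppose that $\Gamma$ is Horn but neither 0-valid nor mergeable. There is a polynomial-time $(k+1)$-approximation (Proposition 5.1), but no polynomial compression with factor $2^{(\log k)^{1-\delta}}$ (Theorem 5.3). The inapproximability of the objective in [6] always comes from the hardness of recognizing optimum zero. That obstruction is absent here.

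The usual way of selecting one instance among many also meets a difficulty. For Horn constraints, the intersection of two solutions costs at most the sum of their costs. Intersecting two different selections can therefore switch off both selected instances while only doubling the cost. We instead make just one selection affordable, and make it hard to find out which one. Lemma 4.2 shows that such an *indexed composition* still excludes polynomial compression.

**The remaining languages.** If $\Gamma$ has none of the three properties, no finite factor is possible with polynomial size (Theorem 5.5). This case is essentially the lower bound of [9]. We include a proof that also covers solution lifting.

| Language | Example | Attainable with polynomial size | Not attainable with polynomial size |
|---|---|---|---|
| 0-valid or mergeable | arity two | $1+(\log k)^{-j}$, every fixed $j$ | $1+(\log k)^{-\omega(1)}$, for the language of Section 6 |
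| otherwise, Horn | Horn 3-SAT | $k+1$ | $2^{(\log k)^{1-\delta}}$, every fixed $\delta>0$ |
| all others | 3-SAT | none | every finite factor |

*Table 1: Factors of approximate compressions. Negative entries assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.*

**Applications to coverage.** If each relation is closed upward or closed downward, size $(k/\varepsilon)^{O(1)}$ suffices for factor $1+\varepsilon$ (Corollary 3.7). For fixed element frequency, this includes Min-UnCoverage and the encodings of Positive–Negative Partial Set Cover and Red–Blue Set Cover given in [6].

**Related work.** The closest earlier result is the dichotomy of Kratsch and Wahlström [9] for Min Ones SAT, which asks whether our optimum is zero. That problem has a polynomial kernel when it is polynomial-time solvable or the language is mergeable. Otherwise it has none unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. We use their sunflower cores, implications, and selection trees. Their kernel does not track the weight of violated constraints, and all Horn languages lie on its tractable side.

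Lokshtanov et al. [10] developed approximate kernels and lower bounds through gap compositions. Approximate kernels for maximizing the satisfied weight [10, 11] do not approximate a small residual. The parameterized approximability of the maximization problem is classified in [7]. Polynomial-time approximability without a cardinality bound is classified in [8].

Our composition lemma combines the covering argument of Fortnow and Santhanam [4], which Dell and van Melkebeek [2] extended to oracle protocols, with isolation [13]. Recovering an isolated witness from short candidate lists follows an idea of Sivakumar [12]. Compressing a table lookup at a hidden index appears in the cryptographic constructions of Harnik and Naor [5].

**Organization.** Section 2 gives the definitions, and Section 3 gives the compression. Section 4 introduces indexed compositions. Section 5 applies them to non-mergeable languages, and Section 6 proves the limit on accuracy.

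## 2 Preliminaries

A *language* $\Gamma$ is a fixed finite set of nonempty Boolean relations, of arity at most $d$, where $d\ge2$. Only the lower bounds use nonemptiness. Hidden constants may depend on $\Gamma$, and $\log$ has base two.

A constraint $C=R(x_1,\ldots,x_r)$ has $R\in\Gamma$ and may repeat variables. Its variable set is $V(C)$. We identify an assignment with its set of true variables, and a tuple with its set of positions equal to one.

**Definition 2.1 (Min-Unsat CSP$(\Gamma)$).** An instance has a variable set $X$, a list of $m$ constraints with positive rational weights $w(C)$, and a budget $k$. A set $S\subseteq X$ is *feasible* if $|S|\le k$. Its *cost* $\operatorname{unsat}(S)$ is the weight of the constraints it violates. The minimum cost of a feasible set is $\operatorname{OPT}$.

We assume $2\le k\le N$; smaller budgets are handled by enumeration.

**Definition 2.2 (Approximate compression [10]).** An *$\alpha(k)$-approximate compression of size $s(k)$* consists of two polynomial-time algorithms. The first produces an instance $I'$ of some optimization problem, where $I'$ and its solutions have at most $s(k)$ bits. The second receives the original instance, $I'$, and a $c$-approximate solution of $I'$, for any $c\ge1$. It returns a feasible set of cost at most $c\,\alpha(k)\operatorname{OPT}$.

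Our lower bounds use only $c=1$.

**Definition 2.3 (Mergeability [9]).** A relation $R$ is *mergeable* if, for all sets of positions $A,B,K$,
$$
A,\ A\cap K,\ B,\ B\cap K\in R
\quad\Longrightarrow\quad
A\cap(K\cup B)\in R. \tag{M}
$$
A language is mergeable, Horn, or 0-valid if all its relations are.

This is the merge operation of [9] in set notation. It is preserved by conjunction and by identifying variables. Upward-closed relations, downward-closed relations, and implications satisfy (M). The Horn clause $\neg x\vee\neg y\vee z$ does not: take $A=\{x,y,z\}$, $K=\{x\}$ and $B=\{y\}$.

For $K\subseteq X$, let $C|K$ be the expression obtained from $C$ by replacing each variable outside $K$ with $0$. We call it a *pattern* of $C$.

We use three known results.

**Proposition 2.4 ([6, Theorem 3.4]).** For $0<\varepsilon\le1$, weighted Min-Unsat CSP of arity $d$ has a deterministic $(1+\varepsilon)$-approximation running in time $(dk/\varepsilon)^{O(k)}N^{O(1)}$.

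**Proposition 2.5 (Valiant and Vazirani [13]).** A randomized polynomial-time algorithm maps each 3-CNF formula of length $n$ to a circuit. If the formula is unsatisfiable, so is the circuit. Otherwise, the circuit has exactly one satisfying assignment with probability $\Omega(1/n)$.

**Proposition 2.6 (Dinur and Safra [3]).** Fix $\delta\in(0,1)$ and put $g(n)=\lceil2^{(\log n)^{1-\delta}}\rceil$. There are polynomials $b,M$ and a polynomial-time algorithm with the following property for large $n$. It maps a 3-CNF formula of length at most $n$ to a monotone formula on $M(n)$ variables, with at most $M(n)$ binary gates and no constants. If the input is satisfiable, some set of at most $b(n)$ variables satisfies the output. Otherwise, no set of at most $g(n)b(n)$ variables does.

This is the gap hardness of Minimum Monotone Satisfying Assignment, with its threshold normalized. If the original threshold is $b'\le b_0(n)$, replace each variable by a conjunction of $\lceil b_0(n)/b'\rceil$ copies. The threshold becomes $2b_0(n)$, and the lost factor of two is absorbed by adjusting $\delta$.

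## 3 An Approximate Compression for Mergeable Languages

Throughout this section, $\Gamma$ is mergeable.

**Algorithmic idea.** We assign to each constraint a subset of its variables, called its core, so that the union of the cores is small. Deleting non-core variables from a solution is then governed by implications. A flow argument lets us truncate any good solution to a small set while breaking few of them. Finally, we repeat the construction $j$ times. Either one truncation repairs enough constraints to pay for itself, or the truncation losses decrease geometrically.

For $K\subseteq V(C)$, a set $A$ *respects* $(C,K)$ if both $A$ and $A\cap K$ satisfy $C$. For distinct $x,y\in V(C)\setminus K$, we call $x\to y$ an *arc of $(C,K)$* if every respecting set that contains $x$ also contains $y$. The first lemma is a form of the structural property used in [9].

**Lemma 3.1 (Implications suffice).** Suppose that $O$ respects $(C,K)$ and $O\cap K\subseteq S\subseteq O$. If no arc of $(C,K)$ goes from $S$ to $O\setminus S$, then $S$ satisfies $C$.

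*Proof.* Restrict all sets to $V(C)$. Let $\mathcal L$ consist of the satisfying sets between $O\cap K$ and $O$. It contains these two sets, and all its members respect $(C,K)$.

By (M), if $A\in\mathcal L$ and $B$ respects $(C,K)$, then $A\cap(K\cup B)\in\mathcal L$. In particular, $\mathcal L$ is closed under intersection. For $A_1,A_2\in\mathcal L$, applying (M) with $(A,K,B)=(O,A_1,A_2)$ now gives $A_1\cup A_2\in\mathcal L$.

Fix $x\in S\setminus K$. For each $y\in O\setminus S$, there is a respecting set $B_y$ containing $x$ but not $y$. The set $O\cap\bigcap_y(K\cup B_y)$ belongs to $\mathcal L$, contains $x$, and lies in $S$. The union of these sets over all $x$, together with $O\cap K$, is $S$. ∎

We next produce a short list of estimates for the optimum.

**Lemma 3.2 (Few scales).** In polynomial time, one can compute a set $W^*$ of $k^{O(1)}$ variables and a list of $k^{O(1)}\log N$ positive numbers with the following properties. If $\operatorname{OPT}=0$, then $W^*$ contains an optimal solution. Otherwise, some listed number lies in $[\operatorname{OPT},2\operatorname{OPT}]$.

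*Proof.* Process the constraints in nonincreasing order of weight, marking some of them. Put $L=2^dk+1$. Call a pattern with $i$ distinct variables *full* if it is a pattern of $L^{d-i}$ marked constraints.

If no pattern of the current constraint $C$ is full, mark $C$ and put $K_C=V(C)$. Otherwise, let $K_C$ be the variable set of a full pattern of $C$. No pattern ever exceeds its limit. The patterns without variables show that at most $|\Gamma|L^d$ constraints are marked. Let $T$ be the set of their variables. It contains every $K_C$.

Suppose that a feasible set $O$ satisfies a prefix of the order. We claim that it respects $(C,K_C)$ for every $C$ in that prefix. This is immediate for marked $C$. Otherwise, consider the $L^{d-i}$ earlier marked constraints with pattern $C|K_C$. A variable outside $K_C$ occurs in at most $2^dL^{d-i-1}$ of them, and in none if $i=d$. Since $2^dk<L$, one of them contains no variable of $O\setminus K_C$. As $O$ satisfies that constraint, $O\cap K_C$ satisfies $C$.

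Insert the arcs of the pairs $(C,K_C)$ in the same order. For each $t\in T$, put into $W^*$ the first $k$ variables that become reachable from $t$, starting with $t$ and breaking ties arbitrarily. Take all of them if there are fewer than $k$.

For $O$ and its prefix as above, let $S$ be the set reachable from $O\cap T$ by arcs of the prefix. No such arc leaves $O$, so $S\subseteq O$. Each $t\in O\cap T$ thus reaches at most $k$ variables, and hence $S\subseteq W^*$. By Lemma 3.1, $S$ satisfies the prefix. This proves the assertion for $\operatorname{OPT}=0$.

Otherwise, let $C^*$ end the shortest prefix that no feasible set satisfies. Then $w(C^*)\le\operatorname{OPT}\le m\,w(C^*)$. The preceding prefix has a feasible solution inside $W^*$, so no earlier constraint $C$ has $C|W^*=C^*|W^*$. This leaves at most $|\Gamma|(|W^*|+1)^d$ candidates for $C^*$. List their weights multiplied by $2^h$, for $0\le h\le\lceil\log m\rceil$. ∎

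Given cores $K_C$ and a set $O$, say that $O$ *touches* $C$ if it meets $V(C)\setminus K_C$. Call $C$ *exceptional* if $O$ touches it and $O\cap K_C$ violates it.

**Lemma 3.3 (Weighted cores).** Let $W\subseteq X$ and $0<\eta\le1/2$, and suppose that all weights lie in $[\eta/N,2]$. In polynomial time, one can find cores with $V(C)\cap W\subseteq K_C\subseteq V(C)$ and
$$
\Bigl|\bigcup_CK_C\Bigr|\le(|W|+1)^d(k\log N/\eta)^{O(1)}.
$$
For every feasible $O$, the exceptional constraints have weight at most $2\eta\operatorname{unsat}(O)$.

*Proof.* Start with $K_C=V(C)\cap W$ and group the constraints by $C|K_C$. Suppose that a non-core variable $x$ occurs in more than an $\eta/k$ fraction of a group's current weight. Remove those constraints from the group, add $x$ to their cores, and form at most $2^d$ new groups according to their new patterns. Repeat while possible. There are at most $dm$ such steps.

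Each group is split at most $1+(k/\eta)\ln(2N^2/\eta)$ times. Each new group has one more core variable than its parent, so there are at most $d$ further generations. Initially there are at most $|\Gamma|(|W|+1)^d$ groups. This gives the size bound.

In a final group, $O$ touches at most an $\eta$ fraction of the weight. If the group has an exceptional constraint, then $O$ violates the common pattern and hence every untouched member. The exceptional weight in the group is therefore at most $\eta/(1-\eta)\le2\eta$ times its violated weight. ∎

For a digraph with arc weights $c$, write $c(A,B)$ for the weight of the arcs from $A$ to $B$.

**Lemma 3.4 (Simultaneous truncation).** Consider a digraph on $X$ with nonnegative rational arc weights, a set $T\subseteq X$, an integer $Q\ge1$, and a rational $0<\eta\le1/2$. In time polynomial in the input size and $Q$, one can find $W\supseteq T$ of size $O(9^Qk(|T|+1)/\eta)$ with the following property. Whenever $|O|\le k$ and $c(O,X\setminus O)\le2Q$, there is a set $S$ such that
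$$
O\cap T\subseteq S\subseteq O\cap W,
\qquad
c(S,O\setminus S)\le\frac{c(O,X\setminus O)}Q+\eta.
$$

*Proof.* Let $P$ be the polytope of tuples $(p,r,f,s,b)$ satisfying the following conditions.

- We have $p\in[0,1]^X$ and $\sum_vp_v\le k$.
- For each arc $e=uv$, we have $\max\{0,p_u-p_v\}\le r_e\le1$ and $0\le f_e\le c_ep_v$.
- The supplies satisfy $0\le s_v\le3p_v$, with $s_v=0$ outside $T$.
- At each vertex $v$, supply plus incoming flow equals outgoing flow plus an absorbed amount $b_v\ge0$.

Put $\theta_0=\eta/(6(|T|+1))$ and $\beta=9^Qk/\theta_0$. Fix a point of $P$. Choose $\theta\in[e^{-2Q}\theta_0,\theta_0]$ with $\ln\theta$ uniformly distributed, and let $Z=\{v:p_v\ge\theta\}$. Then $|Z|\le\beta$, and the total supply outside $Z$ is at most $\eta/2$.

An arc $e=uv$ can carry flow out of $Z$ only if $p_u>p_v>0$. Its expected contribution is then at most
$$
c_ep_v\frac{\ln(p_u/p_v)}{2Q}
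\le\frac{c_e(p_u-p_v)}{2Q}
\le\frac{c_er_e}{2Q}.
$$
By flow conservation, the indicator vector $z$ of some such $Z$ satisfies
$$
\sum_vb_v(1-z_v)-\frac1{2Q}\sum_ec_er_e\le\frac\eta2. \tag{1}
$$

The left side is affine in the point of $P$ and affine in $z$. By the minimax theorem, one vector $z\in[0,1]^X$ with $\sum_vz_v\le\beta$ satisfies (1) for every point of $P$. Dualizing the maximization over $P$ gives a polynomial-size linear program that finds it. Set $W=T\cup\{v:z_v\ge1/2\}$. Then $|W|\le|T|+2\beta$, and every point of $P$ satisfies
$$
\sum_{v\notin W}b_v\le\frac1Q\sum_ec_er_e+\eta. \tag{2}
$$

Now fix $O$. In the subgraph induced by $O$, with capacities $c$, attach a source to each vertex of $O\cap T$ by an arc of capacity three. Take a maximum flow to $O\setminus W$. It gives a point of $P$ in which $p$ indicates $O$ and $r$ indicates the arcs leaving $O$. By (2), its value is at most $c(O,X\setminus O)/Q+\eta<3$. A minimum cut therefore contains no source arc, and its source side gives $S$. ∎

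**Lemma 3.5 (One scale).** Fix $j\ge1$. Given an integer $q\ge1$ and a rational $\lambda>0$, put $\varepsilon=q^{-j}$. In time polynomial in the input size and $q$, one can find a set $W$ of $(2^qk\log N)^{2^{O(j)}}$ variables with the following property. Every feasible $O$ of cost at most $\lambda$ has a subset $S\subseteq W$ with
$$
\operatorname{unsat}(S)\le\operatorname{unsat}(O)+\varepsilon\lambda/4.
$$

*Proof.* Rescale so that $\lambda=1$, and put $\eta=\varepsilon/64$. Discard the constraints of weight below $\eta/N$ and cap the other weights at two. Costs refer to these modified weights until the last paragraph.

Start with $W_0=\emptyset$. At level $i$, apply Lemma 3.3 to $W_i$ to obtain cores $K_C^i$, and put $T_i=W_i\cup\bigcup_CK_C^i$. Form the digraph with all arcs of all pairs $(C,K_C^i)$, keeping parallel arcs and giving each arc of $C$ weight $w(C)$. Apply Lemma 3.4 with $T=T_i$ and $Q=8d^2q$ to obtain $W_{i+1}$. Return $W_j$. The size bound follows from
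$$
|W_{i+1}|+1\le(|W_i|+1)^d(2^qk\log N)^{O(j)}.
$$
Observe also that $K_C^i\subseteq V(C)\cap W_{i+1}\subseteq K_C^{i+1}$.

Fix $O$. For $0\le i\le j$, let $a_i\le1$ be the weight of the constraints that $O$ violates and touches at level $i$. If an arc of $C$ leaves $O$ at that level, then $O$ touches $C$ and does not respect $(C,K_C^i)$. Thus $C$ is exceptional or is counted in $a_i$. The arcs leaving $O$ consequently have weight at most $d^2(a_i+2\eta)\le2Q$.

For $i<j$, Lemma 3.4 gives a set $S_i$ with $O\cap T_i\subseteq S_i\subseteq O\cap W_{i+1}$. The arcs from $S_i$ to $O\setminus S_i$ have weight at most $a_i/(8q)+2\eta$. Set aside the constraints owning these arcs, and those exceptional at level $i$ or $i+1$. Their total weight is at most $a_i/(8q)+6\eta$. Every remaining constraint $C$ has two properties.

1. *If $O$ satisfies $C$, then so does $S_i$.* If $O$ does not touch $C$ at level $i$, the two sets agree on $V(C)$. Otherwise $O$ respects $(C,K_C^i)$, and Lemma 3.1 applies.

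2. *If $C$ is counted in $a_{i+1}$, then $S_i$ satisfies $C$.* Here $O$ touches $C$ at both levels, so both $O\cap K_C^{i+1}$ and $O\cap K_C^i$ satisfy $C$. Hence $O\cap K_C^{i+1}$ respects $(C,K_C^i)$. Apply Lemma 3.1 to this set and its subset $S_i\cap V(C)$.

It follows that
$$
\operatorname{unsat}(S_i)\le\operatorname{unsat}(O)-a_{i+1}+\frac{a_i}{8q}+6\eta.
$$
If $a_{i+1}\ge a_i/(8q)$ for some $i<j$, take that $S_i$. Otherwise $a_{j-1}/(8q)\le(8q)^{-j}\le\varepsilon/8$, and we take $S_{j-1}$. In both cases the increase is at most $\varepsilon/8+6\eta$.

The chosen set has modified cost below two, so it violates no capped constraint. Restoring the discarded constraints adds at most $\eta$. Since $\varepsilon/8+7\eta\le\varepsilon/4$, the lemma follows. ∎

**Theorem 3.6.** Let $\Gamma$ be 0-valid or mergeable, and fix $j\ge1$. For every integer $q\ge1$, Min-Unsat CSP$(\Gamma)$ has a deterministic $(1+q^{-j})$-approximate compression of size $(2^qk)^{2^{O(j)}}$, running in time polynomial in $N+q$. In particular, factor $1+(\log k)^{-j}$ is attainable with size $k^{2^{O(j)}}$.

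*Proof.* If $\Gamma$ is 0-valid, the empty set is optimal. Assume that it is mergeable, and put $\varepsilon=q^{-j}$. If $N\ge(dk/\varepsilon)^k$, then Proposition 2.4 runs in polynomial time and a trivial output suffices. We may therefore assume $\log N\le k\log(dk/\varepsilon)$.

Apply Lemma 3.5 to every scale from Lemma 3.2. Let $W$ be the union of the resulting sets and $W^*$. It has size $(2^qk)^{2^{O(j)}}$ and contains a feasible set of cost at most $(1+\varepsilon/2)\operatorname{OPT}$.

Replace each $C$ by $C|W$, and merge equal patterns by adding their weights. At most $|\Gamma|(|W|+1)^d$ constraints remain. Round each weight upward, by a factor of at most $1+\varepsilon/4$, to a floating-point number with $O(\log(N/\varepsilon))$ bits. Output this instance with budget $k$.

A $c$-approximate solution of the output is feasible for the input. Its original cost is at most $c(1+\varepsilon/4)(1+\varepsilon/2)\operatorname{OPT}\le c(1+\varepsilon)\operatorname{OPT}$. For the last assertion, take $q=\lceil\log k\rceil$. ∎

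**Corollary 3.7.** If every relation of $\Gamma$ is closed upward or closed downward, then for $0<\varepsilon\le1$ there is a $(1+\varepsilon)$-approximate compression of size $(k/\varepsilon)^{O(1)}$.

*Proof.* In Lemma 3.5, return $T_0$ and take $S=O\cap T_0$. If $O$ satisfies a non-exceptional constraint $C$, then so does $O\cap K_C^0$. As $S$ lies between these sets, it satisfies $C$ too. The modified cost thus increases by at most $2\eta$. Continue as in Theorem 3.6; all sizes are now polynomial in $k/\varepsilon$. ∎

## 4 Lower Bounds from Indexed Compositions

Fix a positive integer $D$ and put $\ell=D\lceil\log n\rceil$. A *table* is a family $(\psi_a)_{a\in\{0,1\}^\ell}$ of 3-CNF formulas, each encoded with at most $n$ bits. A *pointer* is a Boolean circuit encoded with at most $n$ bits, with one acceptance output and $\ell$ address outputs. It *points to $a$* if it accepts exactly one input and outputs address $a$ on that input.

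**Definition 4.1 (Indexed composition).** An *indexed composition of width $D$ for factor $\alpha$* is a polynomial-time algorithm that maps any pointer and table to an instance of Min-Unsat CSP$(\Gamma)$ and a threshold $\tau$. The budget $k(n)$ depends only on $n$. For large $n$, whenever the pointer points to $a$, the following hold.

1. If $\psi_a$ is satisfiable, every $\alpha(k)$-approximate solution has cost at most $\tau$.
2. If all table entries are unsatisfiable, then $\operatorname{OPT}>\tau$.

An ordinary gap composition for the OR of the entries meets this definition by ignoring the pointer. The definition is weaker because satisfiable entries at other addresses need not help.

**Lemma 4.2 (Indexed composition).** Suppose that such a composition exists, together with an $\alpha$-approximate compression whose size at budget $k(n)$ is at most $n^c$ for large $n$. If $c$ is a positive integer and $D\ge2c+2$, then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

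*Proof.* We give a nondeterministic polynomial-time verifier, with polynomial advice, for unsatisfiable formulas of length $n_0$. Let $n$ be a sufficiently large fixed power of $n_0$, and put $s=n^c$.

For a pointer $\varphi$ and a table, call the compressed instance their *message*. For each message $y$, fix an optimal solution $z_y$. Both have at most $s$ bits. Let $\mathcal U$ be the set of unsatisfiable formulas of length at most $n$. When $\varphi$ points to $a$, define
$$
P(\varphi,y)=\{\psi_a:\ \text{the table }\psi\text{ has all entries in }\mathcal U\text{ and has message }y\text{ with }\varphi\}.
$$
Call these sets *certified*. There are fewer than $2^{n+s+2}$ of them.

*Case 1: every nonempty subset of $\mathcal U$ has at least a quarter of its members in some certified set.* Greedy selection covers $\mathcal U$ with $O(n)$ certified sets. For each, put $(\varphi,a,y,z_y)$ into the advice.

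The verifier guesses one such tuple and a table with the input formula at address $a$. It checks that the message is $y$ and that lifting $z_y$ gives cost greater than $\tau$. By property 2, every unsatisfiable formula has an accepting guess. By property 1, no satisfiable formula has one.

*Case 2: some nonempty $\mathcal B\subseteq\mathcal U$ has less than a quarter of its members in every certified set.* Sample $r=8(n+s+2)$ members $\chi_1,\ldots,\chi_r$ of $\mathcal B$ independently and uniformly. By Hoeffding's inequality, a given certified set contains more than $r/2$ samples with probability at most $e^{-r/8}$. A union bound gives a sample in which this happens for no certified set. Use that sample as advice.

We first obtain a *listing procedure* for an arbitrary pointer $\varphi$. Consider tables whose entries are specified by indices in $\{1,\ldots,r\}$. The procedure guesses a message $y$ and a list of at most $s+1$ addresses. For each unlisted address $a$, it guesses more than $r/2$ tables with pairwise different indices at $a$, and checks that all have message $y$.

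If the checks succeed and $\varphi$ points to $a$, then $a$ is listed. Otherwise $P(\varphi,y)$ would contain more than $r/2$ samples.

Moreover, a successful guess exists for every pointer. Some message $y$ is produced by at least a $2^{-s-1}$ fraction of the indexed tables. List the addresses at which these tables use at most $r/2$ indices. If there are $u$ such addresses, the fraction is at most $2^{-u}$. Hence $u\le s+1$.

Now let $\theta$ be a circuit produced by Proposition 2.5 from the input formula. We maintain at most $s+1$ candidate prefixes of a satisfying assignment, starting with the empty prefix. Extend each candidate by one bit in both ways, and view the results as integers. Their pairwise differences have at most $n(2s+2)^2$ prime divisors in total. For large $n$, there are more primes than this below $n^{2c+2}\le2^\ell$. We can therefore find a prime $p<2^\ell$ modulo which the extended candidates are distinct.

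Form the pointer that accepts the satisfying assignments of $\theta$ and outputs their prefix of the current length modulo $p$. Its size is polynomial in $n_0+\ell$, so it is at most $n$ by our choice of $n$. Run the listing procedure and keep the candidates whose residues are listed. At most $s+1$ remain. After the last bit, accept if no candidate satisfies $\theta$.

If $\theta$ is unsatisfiable, there is an accepting run. If it has exactly one satisfying assignment, that assignment survives every successful run, so no run accepts.

Finally, repeat Proposition 2.5 polynomially many times. By a union bound, we can fix the random bits as advice so that every satisfiable input of length $n_0$ yields some uniquely satisfiable circuit. The verifier accepts if the above test accepts all the circuits.

One more advice bit specifies which case holds. Thus $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which is equivalent to the conclusion. ∎

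In the constructions below, $\tau$ is a polynomially bounded integer. A *hard* constraint has weight $\tau+1$, and every other constraint has weight one. Hard constraints can therefore be replaced by repeated unit-weight constraints.

## 5 Hardness for Non-Mergeable Languages

Let $\Gamma$ be neither 0-valid nor mergeable. Fix $R\in\Gamma$ and sets $A,B,K$ that violate (M).

**Constants.** Once $k$ is chosen, hard constraints can force a variable $\mathbf1$ to be true and a variable $\mathbf0$ to be false. Take a tuple of a relation that is not 0-valid. Put $\mathbf1$ on its true positions and one fresh variable on all other positions. Add $k+1$ such constraints with different fresh variables. In a feasible set, one fresh variable is false, so $\mathbf1$ must be true.

Next use $R$, with $\mathbf1$ on $A\cap K$, with $\mathbf0$ on $(A\cap B)\setminus K$, and with a fresh variable elsewhere. Again add $k+1$ copies. Since $A\cap(K\cup B)\notin R$, they force $\mathbf0$ to be false. The intended values satisfy both gadgets with all fresh variables false.

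### 5.1 Horn Languages

We first record an approximation obtained by the local-ratio method [1].

**Proposition 5.1.** For every Horn language, Min-Unsat CSP$(\Gamma)$ has a polynomial-time $(k+1)$-approximation.

*Proof.* Maintain residual weights, initially equal to $w$. Start a round with $S=\emptyset$. While $S$ violates a constraint of positive residual weight, record that constraint and replace $S$ by its least superset satisfying it. End the round with a conflict if there is no such superset or if $|S|>k$.

A conflict involves at most $k+1$ recorded constraints. Any set satisfying all of them contains each successive $S$, so every feasible set violates one of them. Subtract their minimum residual weight $\Delta$ from each, and start a new round.

After at most $m$ conflicts, a round produces a feasible set that violates only constraints of residual weight zero. Its cost is at most $(k+1)\sum\Delta$, whereas $\operatorname{OPT}\ge\sum\Delta$. ∎

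**Monotone gates.** Assume now that $\Gamma$ is Horn. Put $P=A\cap K$ and $P'=A\cap B$. The relation $R$ contains $P\cap P'$, $P$, $P'$ and $A$, but not $P\cup P'$. Substitute $\mathbf1,x,y,z$ on
$$
P\cap P',\qquad P\setminus P',\qquad P'\setminus P,\qquad A\setminus(P\cup P'),
$$
respectively, and $\mathbf0$ elsewhere. The resulting constraint $H(x,y,z)$ accepts $000,100,010,111$ and rejects $110$.

If $H$ accepts $101$, then $H(\mathbf1,x,y)$ expresses $x\to y$. Otherwise $H(x,y,x)$ does. Represent a gate $z=x\wedge y$ by a hard constraint $H(x,y,z)$, and a gate $z=x\vee y$ by hard constraints $x\to z$ and $y\to z$. Correct evaluation of a monotone circuit satisfies these constraints. Conversely, in any assignment satisfying them, every gate that evaluates to one is true.

**Construction.** Fix $\delta\in(0,1)$, a width $D$, a pointer, and a table. For $1\le h\le\ell$ and $e\in\{0,1\}$, form a 3-CNF formula $\sigma_{h,e}$ that is satisfiable exactly when some accepted input of the pointer has $h$th address bit $e$.

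Apply Proposition 2.6, with $\delta/2$, to these formulas and to all table entries. Use a common length bound between $n$ and $n^{O(1)}$, and let $b,M,g$ be the resulting numbers. Write all the monotone formulas on the same variables $x_1,\ldots,x_M$, and dualize them by exchanging conjunctions and disjunctions. A dual formula evaluates to zero exactly when its set of false inputs satisfies the original monotone formula.

- Add the unit-weight constraint $\mathbf1\to x_i$ for each $i$.
- Compute the dual formula for $\sigma_{h,e}$, and call its output $r_{h,e}$.
- For binary strings $u$ of length at most $\ell$, introduce gates $y_u$. The empty string has $y_\emptyset=\mathbf1$, and $y_{ue}=y_u\wedge r_{|u|+1,1-e}$.
- For each address $a$, compute the dual formula for $\psi_a$ on the inputs $x_i\wedge y_a$. Add a hard implication from its output to $\mathbf0$.

Set $k=(2\ell+3)M+\ell+1$ and $\tau=gb$. For large $n$, we have $\ell+1\le g$.

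**Claim 5.2.** Suppose that the pointer points to $a$. If $\psi_a$ is satisfiable, then $\operatorname{OPT}\le(\ell+1)b$. Otherwise, $\operatorname{OPT}>gb$.

*Proof.* The formula $\sigma_{h,e}$ is satisfiable exactly when $e=a_h$.

Suppose that $\psi_a$ is satisfiable. Choose satisfying sets of size at most $b$ for the monotone formulas belonging to $\psi_a$ and to the $\ell$ formulas $\sigma_{h,a_h}$. Make precisely the inputs in their union false, and evaluate all gates. At most $(\ell+1)b\le gb$ inputs are false. Hence $r_{h,e}=1$ exactly when $e\ne a_h$, and $y_u=1$ exactly when $u$ is a prefix of $a$.

The circuit at address $a$ outputs zero. At every other address, all inputs and gates are zero. The assignment thus has at most $k$ true variables, satisfies every hard constraint, and costs at most $(\ell+1)b$.

Conversely, a feasible set of cost at most $gb$ satisfies the hard constraints and has at most $gb$ false inputs. All variables $r_{h,1-a_h}$ are therefore true, and so is $y_a$. If $\psi_a$ were unsatisfiable, the output at address $a$ would be true, violating a hard constraint. ∎

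**Theorem 5.3.** Let $\Gamma$ be Horn but neither 0-valid nor mergeable, and fix $\delta>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, Min-Unsat CSP$(\Gamma)$ has no $2^{(\log k)^{1-\delta}}$-approximate compression of polynomial size.

*Proof.* We may assume $\delta<1$. For every fixed $D$ and large $n$, we have $k\le n^{c_0}$, where $c_0$ does not depend on $D$. Moreover,
$$
2^{(\log k)^{1-\delta}}(\ell+1)\le2^{(\log n)^{1-\delta/2}}\le g.
$$
Claim 5.2 therefore gives an indexed composition of every fixed width for this factor. A polynomial compression would have size at most $n^c$, with $c$ independent of $D$. Apply Lemma 4.2 with $D=2c+2$. ∎

### 5.2 Non-Horn Languages

Assume that $\Gamma$ is not Horn. Two tuples whose intersection is rejected give, after substituting constants, a *choice constraint* on a pair $(v,\bar v)$. It accepts $10$ and $01$ and rejects $00$.

We next build the selection trees of [9]. Substitute variables in $R$ as follows, and put $\mathbf0$ outside $A\cup B$.

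| | $A\setminus B$ | $A\cap B$ | $B\setminus A$ |
|---|---|---|---|
| inside $K$ | $v$ | $\mathbf1$ | $\bar v$ |
| outside $K$ | $x$ | $y$ | $z$ |

The resulting constraint $J(v,\bar v,x,y,z)$ accepts the sets $\{v\}$, $\{\bar v\}$, $\{v,x,y\}$ and $\{\bar v,y,z\}$, and rejects $\{v,y\}$. In particular, $J(\mathbf1,\mathbf0,x,y,\mathbf0)$ and $J(\mathbf1,\mathbf0,y,x,\mathbf0)$ together express $x=y$.

A *selection tree* is a complete binary tree of variables with one control pair $(v,\bar v)$ for each internal level. For a node $y$ with children $x,z$, impose
$$
J(v,\bar v,x,y,z)\quad\text{and}\quad J(\bar v,v,z,y,x).
$$
Suppose that each control pair has exactly one true variable. Then every true internal node has a true child. The all-false tree satisfies the constraints, and so does the single root-to-leaf path specified by the controls.

**Construction.** Reduce the table entries to instances of the NP-complete problem Exact Cover by 3-Sets. Pad with disjoint triples so that all have the same universe, of size $3u=n^{O(1)}$. Choose $h=O(\log n)$, with $h\ge1$, so that each has at most $2^h$ sets.

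Build a selection tree of depth $\ell$ with root $\mathbf1$ and leaves $y_a$. Introduce a variable $x_{a,S}$ for each set $S$ of instance $a$. For each $a$ and each element $e$, build a selection tree of depth $h$ with root $y_a$ and fresh remaining internal nodes. Its leaves are the variables $x_{a,S}$ with $e\in S$, each used once, padded with $\mathbf0$. Trees for the same element share their controls.

Put $k_0=1+\ell+3u(h-1)+u$. Give each control pair a choice constraint, and make each control variable equal to $k_0$ fresh copies. Set $k=(\ell+3uh)(k_0+1)+k_0$ and $\tau=0$.

**Claim 5.4.** We have $\operatorname{OPT}=0$ if and only if some table entry is satisfiable.

*Proof.* Given an exact cover for instance $a$, select the path to $y_a$. For each element, select the path to the set covering it. Together with the controls and their copies, this uses exactly $k$ true variables and satisfies all constraints.

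Conversely, in a feasible set of cost zero, each control pair has a true variable. The budget prevents both from being true, and leaves $k_0$ true variables outside the controls and their copies. Some $y_a$ is true, and each of its element trees has a true root-to-leaf path. Counting these paths leaves room for at most $u$ true variables $x_{a,S}$. Their sets cover all $3u$ elements and hence form an exact cover. ∎

**Theorem 5.5.** Let $\Gamma$ be neither 0-valid, mergeable, nor Horn. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, Min-Unsat CSP$(\Gamma)$ has no polynomial approximate compression with any finite factor $\alpha(k)$.

*Proof.* Claim 5.4 gives an indexed composition of every fixed width for every finite factor. For large $n$, its budget is bounded by a polynomial whose degree is independent of the width. Apply Lemma 4.2. ∎

## 6 The Limit on Accuracy for Mergeable Languages

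Let $\Gamma^*$ consist of the four mergeable relations
$$
x\vee y,\qquad
\neg x_1\vee\neg x_2\vee\neg x_3\vee\neg x_4,\qquad
(u\to v)\wedge(x\to y),\qquad
(\neg u\vee\neg v)\wedge(x\to y).
$$
We select a leaf in a binary tree of implications. A root-to-leaf path breaks one implication at each depth. We place that implication in a constraint that can also absorb an unavoidable violation, so that following the path costs nothing extra.

**Construction.** Force $\mathbf1$ and $\mathbf0$ by hard instances of the first two relations with repeated variables. Put $h=\lceil\log n\rceil$ and $\ell_i=2^{i-1}h$. A *selector of level $i$* has a complete binary tree of depth $\ell_i$, with root $\mathbf1$, fresh other nodes, and arcs directed away from the root. For each depth $e\in\{1,\ldots,\ell_i\}$, it has a *layer* of unit-weight constraints.

- For $i=1$, take a path $\mathbf1=p_0,p_1,\ldots,p_{2^e}=\mathbf0$ with fresh inner variables. If $xy$ is the $t$th tree arc entering depth $e$, add $(p_{t-1}\to p_t)\wedge(x\to y)$.

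- For $i>1$, the layer contains two fresh selectors of level $i-1$. There are $2^{\ell_i}$ pairs $(u,v)$ with one leaf from each. Assign the tree arcs entering depth $e$ to distinct pairs, and assign the loop at $\mathbf1$ to the other pairs. For each pair $(u,v)$ with assigned arc $xy$, add $(\neg u\vee\neg v)\wedge(x\to y)$.

Define $\tau_0=0$ and $\tau_i=\ell_i(2\tau_{i-1}+1)$. For fixed $i$, the selector has size polynomial in $n$, and $\tau_i=O(h^i)$. Hidden constants in this section may depend on the level.

**Claim 6.1.** With the constants set correctly, every assignment to a level-$i$ selector costs at least $\tau_i$. If no leaf is true, it costs at least $\tau_i+1$. For each leaf, there is an assignment of cost $\tau_i$, with $O(nh^{i-1})$ true variables, in which it is the only true leaf.

*Proof.* We use induction on $i$. Each layer costs at least $2\tau_{i-1}+1$. For $i=1$, its path contains a broken implication. For $i>1$, either one of its two selectors has no true leaf, or a pair of true leaves violates an additional constraint.

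If no leaf of the main tree is true, take a deepest true node. Both its outgoing implications are broken. They belong to different constraints of one layer, so that layer costs at least $2\tau_{i-1}+2$. Summing over the layers proves both lower bounds.

For the last assertion, make exactly the path to the desired leaf true in the main tree. One tree arc is broken in each layer. For $i=1$, break the auxiliary path only at the matching arc. For $i>1$, use the induction hypothesis to select the pair assigned to the broken arc. Each layer then costs exactly $2\tau_{i-1}+1$. Level one uses $O(n)$ true variables, and each further level multiplies this bound by $O(h)$. ∎

**Theorem 6.2.** Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, for every integer $j\ge5$, Min-Unsat CSP$(\Gamma^*)$ has no $(1+(\log k)^{-j})$-approximate compression of size $O(k^{2^{j-5}})$. Under the same assumption, it has no polynomial compression with factor $1+(\log k)^{-\omega(1)}$.

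*Proof.* Take a selector of level $j-1$. Its leaves $y_a$ correspond to the addresses of a table of width $D=2^{j-2}$. Put $\tau=\tau_{j-1}$ and $k=n^2$.

Write all table entries over the same $n$ Boolean variables. For each of these, introduce two literal variables $x,\bar x$ and the hard constraint $x\vee\bar x$. For every clause of $\psi_a$, add a hard negative clause on $y_a$ and the variables representing the complements of its literals.

If $\psi_a$ is satisfiable, select $y_a$ and the literals of a satisfying assignment. By Claim 6.1, this has cost $\tau$ and is feasible for large $n$.

Conversely, a solution of cost at most $\tau$ satisfies the hard constraints and has some true leaf $y_a$. Choose one true literal variable from each pair. Every clause of $\psi_a$ has a literal whose complement is false, so the chosen literals satisfy $\psi_a$.

Since $\tau=O((\log n)^{j-1})$, we have $(1+(\log k)^{-j})\tau<\tau+1$ for large $n$. Costs are integers, so this is an indexed composition for factor $1+(\log k)^{-j}$. The assumed compression has size at most $n^c$ for $c=2^{j-4}+1$ and large $n$. As $j\ge5$, we have $D\ge2c+2$, and Lemma 4.2 applies.

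For the final assertion, choose $j$ so that $2^{j-5}$ exceeds the degree of the proposed compression. Its factor is at most $1+(\log k)^{-j}$ for large $k$, which is all the argument uses. ∎

## 7 Conclusion

Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, the bounded-arity scheme of [6] can be accompanied by constant-factor polynomial compression exactly for the 0-valid and the mergeable languages. For these, every inverse-polylogarithmic error is attainable, and the worst-case degree for error $(\log k)^{-j}$ is $2^{\Theta(j)}$ already at arity four. The remaining Horn languages show that an easy test for optimum zero does not suffice.

Two questions remain. For those Horn languages, our bounds leave a gap between the factors $2^{(\log k)^{1-\delta}}$ and $k+1$. Among mergeable languages, we have not characterized those admitting size $(k/\varepsilon)^{O(1)}$.

## References

[1] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 25, 1985.

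[2] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM* 61(4), 2014.

[3] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters* 89(5), 2004.

[4] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences* 77(1), 2011.

[5] D. Harnik and M. Naor. On the compressibility of NP instances and cryptographic applications. *SIAM Journal on Computing* 39(5), 2010.

[6] R. Kar, S. Saha and A. Sahu. Parameterized approximation for minimizing uncovered elements and unsatisfied constraints. arXiv:2611.17951, 2026.

[7] R. Kar, S. Saha and A. Sahu. Parameterized approximation of Max $k$-Weight CSP: A dichotomy for Boolean languages. arXiv:2610.39751, 2026.

[8] S. Khanna, M. Sudan, L. Trevisan and D. P. Williamson. The approximability of constraint satisfaction problems. *SIAM Journal on Computing* 30(6), 2001.

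[9] S. Kratsch and M. Wahlström. Preprocessing of Min Ones problems: A dichotomy. *ICALP*, 2010.

[10] D. Lokshtanov, F. Panolan, M. S. Ramanujan and S. Saurabh. Lossy kernelization. *STOC*, 2017.

[11] P. Manurangsi. Improved FPT approximation scheme and approximate kernel for biclique-free Max $k$-Weight SAT: Greedy strikes back. *Theoretical Computer Science*, 2025.

[12] D. Sivakumar. On membership comparable sets. *Journal of Computer and System Sciences* 59(2), 1999.

[13] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
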